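# Faithful Rule Learning Matches Statistical Query Learning for Typed, Conditionally I.I.D. Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable rule learners such as DRUM aim to combine gradient training with rules that describe the trained model exactly. Earlier work determines when extracted rules are faithful to a model, but not whether training finds accurate ones. We study this question for labels produced by a hidden chain rule. Each body atom has its own pool of candidate predicates and, given an arbitrary latent context, the relations are independent and identically distributed within each pool. We further assume that a rule has at most one match per query, or that the facts of each relation are positively associated given the context. On every such distribution, projected gradient ascent on the DRUM objective matches every statistical query learner. The cost is polynomial in that learner's budget, the rule length, the pool size and the second moment of the number of matches. Training recovers each atom that the learner can guess noticeably better than chance. Up to a small additive term, it also yields one rule with at most twice the learner's error, and a Datalog-faithful majority of rules with no more than that error. A sampled gradient extends the result to arbitrary program templates and removes the assumptions on matches and association. Finally, layer-wise training recovers any $N$ inverse-free chain rules of a common length $L$, with high probability, from a single untyped graph of $\delta$ random functions on $\mathrm{poly}(N,L,\delta)$ constants.

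## 1 Introduction

Rule learning over knowledge graphs (KGs) is a search problem. Suppose that exposure records follow the rule

$$\text{exposedTo}(x,y)\leftarrow \text{worksAt}(x,z_1)\wedge\text{suppliedBy}(z_1,z_2)\wedge\text{produces}(z_2,y).$$

A schema may tell us that the first atom links a person to a site, and so on. With $\delta$ candidates for each of $L$ atoms, there remain $\delta^L$ rules. NEURAL-LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) replace this search by gradient training of about $L\delta$ weights.

The rules read off from those weights need not describe the model. Tena Cucala et al. (2022) and Wang et al. (2024) traced the discrepancy to the fact that these models count rule matches. Wang et al. showed how to extract a *faithful* program, one that agrees with the model on all datasets, and introduced variants such as SMDRUM for which plain Datalog suffices. These results concern a model that has already been trained. They leave open whether training escapes the exponential search, and whether insisting on faithful rules loses accuracy against a black box. A distribution-free guarantee is implausible, since even acyclic conjunctive queries are hard to learn in that sense (ten Cate et al., 2024).

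We therefore compare DRUM with the best competitor for each distribution separately. The competitor is any *statistical query* (SQ) learner (Kearns, 1998). It may be designed for the distribution, use unlimited computation and output any classifier, and its error is averaged over the hidden rule. We assume that the candidates for each atom are conditionally i.i.d., and that either matches are unique or facts are positively associated. We prove that one fixed training procedure then produces faithful rules as accurate as any such competitor, up to an arbitrarily small additive term. The overhead is polynomial whenever the second moment of the match count is.

The closest work concerns learning functions of a few hidden coordinates. Abbe et al. (2022; 2023) showed that gradient methods discover such coordinates in stages, and introduced *leap complexity* to measure the hardest stage. Joshi et al. (2024) proved that a leap exponent determines the SQ complexity over general product distributions. Their constants depend on the target function and on the number of relevant coordinates, and their matching upper bound is a purpose-built query algorithm. We borrow the idea of staged discovery, together with the correlation method for SQ lower bounds (Blum et al., 1994; Feldman et al., 2017). Our bounds are polynomial in the number $L$ of hidden atoms and hide no distribution-dependent constants. They are attained by gradient ascent on an existing architecture, and they remain meaningful when only part of the rule can be learnt. Long compositions have also been studied by Wang et al. (2025), who prove SQ hardness for permutations and overcome it with easier examples, and by Barzilai et al. (2026), who ask when final outcomes provide enough supervision.

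Section 2 fixes the setting. In Section 3, we show that one quantity both bounds the DRUM gradient from below and limits what SQ learners can find. Section 4 derives the main theorem. In Section 5, we extend it to other templates and to unknown types, and we show that programs of equal-length, inverse-free chain rules can be learnt from one graph of random functions. Section 6 works out two families of distributions.

## 2 Background

**Rules and Faithfulness.** A *dataset* is a finite set of facts. We write $T_{\mathcal R}(\mathcal D)$ for the facts that a program $\mathcal R$ derives from a dataset $\mathcal D$, and $T_{\mathcal M}(\mathcal D)$ for those predicted by a model $\mathcal M$. The program is *faithful* for $\mathcal M$ if these sets coincide for every $\mathcal D$.

Let $[n]=\{1,\dots,n\}$. Fix $L\ge1$, $\delta\ge2$ and distinct binary predicates $R_{j,k}$ for $j\in[L]$ and $k\in[\delta]$. Those with first index $j$ form *pool* $j$, the well-typed candidates for position $j$. Each word $u\in[\delta]^L$ defines a rule

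$$r_u:\quad H(x,y)\leftarrow R_{1,u_1}(x,z_1)\wedge R_{2,u_2}(z_1,z_2)\wedge\dots\wedge R_{L,u_L}(z_{L-1},y).$$

A candidate that is used as an inverse atom is handled by reversing its tuples. Given a dataset and a query pair $(s,t)$, let $K_u$ be the number of matches of the body with $x\mapsto s$ and $y\mapsto t$. Then $F_u=\min(K_u,1)$ indicates whether $r_u$ derives $H(s,t)$.

**The DRUM Model.** A DRUM sub-model has a probability vector $a_j$ over pool $j$ for each layer $j$. All its other weights are fixed to zero. Let $\mathbf M_{j,k}$ be the adjacency matrix of $R_{j,k}$, let $\mathbf v_s$ be the one-hot vector of $s$, and put $a(u)=\prod_j a_j(u_j)$. The score of $(s,t)$ is

$$\sigma_a=\mathbf v_s^{\intercal}\prod_{j=1}^L\Big(\sum_{k=1}^{\delta} a_j(k)\mathbf M_{j,k}\Big)\mathbf v_t=\sum_{u}a(u)K_u. \tag{1}$$

This is the counting interpretation of Wang et al. (2024, Lemma 1). A model of rank $N$ adds the scores of $N$ sub-models and predicts $H(s,t)$ if the total exceeds a threshold $\beta$. SMDRUM replaces the sums inside each sub-model by maxima.

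Our output models have one-hot weights, so each sub-model encodes a word. A DRUM model with words $u^1,\dots,u^N$ and $\beta=1/2$ has the faithful program $\{r_{u^1},\dots,r_{u^N}\}$. The SMDRUM model with these words and $\beta=N/2$ predicts a fact when more than half of the rules derive it. We call it their *majority*. Conjoining every choice of $\lfloor N/2\rfloor+1$ bodies gives a faithful Datalog program without inequalities. With auxiliary predicates for "at least $c$ of the first $i$ rules fire", $O(N^2)$ non-recursive rules suffice.

**Learning Tasks.** Our examples are independent datasets, each with one query pair. They can be viewed as the components of one large KG.

**Definition 1.** A *task* is a distribution over *instances* $\xi=(Z,(X_{j,k})_{j,k})$. The *context* $Z$ has an arbitrary distribution. It comprises a finite set of constants, the query pair and any latent variables. Given $Z$, the relations $X_{j,k}$ interpreting the predicates $R_{j,k}$ are independent, and $X_{j,k}$ has a law $\mu_j(\cdot\mid Z)$ that does not depend on $k$. The task is *tame* if one of the following holds:

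- **(U)** $K_u\le1$ almost surely.
- **(A)** Every $\mu_j(\cdot\mid Z)$ is *positively associated*: any two functions that are nondecreasing under inclusion of relations have nonnegative covariance.

Condition (U) holds for every distribution on functional relations. Condition (A) holds when facts are independent given $Z$, with arbitrary probabilities (Harris, 1960). This includes block models and latent-space models.

For a hidden word $w$, an *example* is an instance with its label $y=F_w$. The *error* of a classifier $h$ is $\Pr[h(\xi)\ne F_w]$. Throughout, $B\ge1$ is an upper bound on $\mathbb E K_u^2$, which does not depend on $u$. Under (U) we can take $B=1$. We train by maximising

$$J(a)=\mathbb E[y\,\sigma_a],$$

the population form of the objective of Sadeghian et al. (2019, Section 4.1). Training does not use the latent variables.

**Statistical Queries.** An SQ learner with *budget* $T$ adaptively chooses at most $T$ functions $\phi(\xi,y)\in[0,1]$. For each, an oracle returns $\mathbb E\phi$ with additive error at most $1/T$. Both parties may be randomised. The learner knows the task, and its queries may use the latent variables. This covers gradient descent on any polynomial-size architecture with bounded gradients, provided that it tolerates inverse-polynomial gradient errors.

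The error of a learner is the expected error of its classifier for a uniformly random $w$, under the least favourable oracle. Let $\mathrm{opt}_T$ be the infimum of this error over learners with budget $T$. Position $j$ is *$T$-identifiable* if some such learner guesses $w_j$ with probability at least $1/\delta+1/T$ under every oracle.

## 3 Analysing the Gradient of DRUM

Write $F_u=F(Z,X_{1,u_1},\dots,X_{L,u_L})$. Conditionally on $Z$, the function $F$ has an Efron–Stein decomposition $F=\sum_{S\subseteq[L]}F^S$ (Efron & Stein, 1981; O'Donnell, 2014, Chapter 8). The term $F^S$ depends only on $Z$ and the relations at positions in $S$, and it has mean zero in each of these relations. Let $c_S=\mathbb E(F^S)^2$. These weights are nonnegative and sum to $\mathbb EF\le1$. Let $F_u^S$ denote $F^S$ evaluated on the relations selected by $u$.

**Lemma 1.** *The expectation $\mathbb E[F_u^SF_{u'}^{S'}]$ equals $c_S$ if $S=S'$ and $u,u'$ agree on $S$, and equals zero otherwise.*

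For $p\in[0,1]^L$, define the *signal* at position $j$ by

$$I_j(p)=\sum_{S\ni j}c_S\prod_{i\in S\setminus\{j\}}p_i .$$

It is nondecreasing and $1$-Lipschitz in each coordinate. The signal is defined from the Boolean labels, whereas DRUM only computes counts. The next lemma shows that counting loses none of it.

**Lemma 2.** *Consider a tame task and let $p_i=a_i(w_i)$. For each $j$, the derivative $\partial J/\partial a_j(k)$ has the same value for all $k\ne w_j$. For $k=w_j$, it exceeds this value by some $\Delta_j\ge I_j(p)$.*

Thus no wrong predicate is ever favoured, although the gradient may be exponentially small. We next show that a small gradient is an obstacle for all SQ learners.

Suppose that the predicates at a set $V$ of positions are known. The conditional expectation of the label given the context and those relations is $q=\sum_{S\subseteq V}F_w^S\in[0,1]$. The best classifier based on this information has error $e(V)=\mathbb E\min(q,1-q)$, which does not depend on $w$. Let $p^V$ equal $1$ on $V$ and $1/\delta$ elsewhere, and define

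$$\rho(V)=\sum_{S\not\subseteq V}c_S\,\delta^{-|S\setminus V|}\ \le\ \frac1\delta\sum_{j\notin V}I_j(p^V). \tag{2}$$

The inequality holds because each $S\not\subseteq V$ contributes $c_S\delta^{1-|S\setminus V|}$ to $I_j(p^V)$ for some $j\notin V$.

**Lemma 3.** *Consider any task and any $V\subseteq[L]$. For each SQ learner with budget $T$, there is an oracle under which its expected error is at least $e(V)-\sqrt{\rho(V)}-T^3\rho(V)$. Under this oracle, it guesses any given $w_j$ with $j\notin V$ with probability at most $1/\delta+T^3\rho(V)$.*

## 4 Optimal Learning of Faithful Rules

Algorithm 1 is minibatch projected gradient ascent with step size one, applied to all layers simultaneously. Here $\Pi$ is Euclidean projection onto the probability simplex. The algorithm stops when the weights barely move. It then *hardens* the layers that are nearly one-hot and resets the others.

---

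**Algorithm 1:** Training and Hardening.

**Input:** An accuracy $\gamma$ such that $1/\gamma\ge8$ is an integer, and the bound $B$.

1. Set every $a_j$ to the uniform vector.
2. **repeat** at most $2L/\gamma$ times:
3. &emsp; $\hat g:=$ the average of $y\nabla\sigma_a$ over $m=\lceil8L^4\delta B/\gamma^6\rceil$ fresh examples.
4. &emsp; $a'_j:=\Pi(a_j+\hat g_j)$ for each $j$.
5. &emsp; **if** $\|a'-a\|_\infty\le\gamma$ **then** leave the loop, **else** $a:=a'$.
6. $V:=\{j:\max_k a_j(k)\ge1-2\gamma\}$.
7. Make $a_j$ one-hot at its largest entry for $j\in V$, and uniform for $j\notin V$.
8. **return** $a$ and $V$.

---

**Lemma 4.** *On a tame task and for every $w$, the following hold with probability at least $1-\gamma$. Every $j\in V$ is hardened to $w_j$, and $I_j(p^V)\le4L\gamma$ for every $j\notin V$. In particular, $\rho(V)\le2L^2\gamma$.*

Lemmas 3 and 4 say that SQ learners cannot do appreciably better than $e(V)$. This error is attained by thresholding $q$, but $q$ involves the latent context and is not given by a program. Sampling rules resolves both problems.

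**Lemma 5.** *Fix a task, a word $w$ and a set $V$. If $u$ agrees with $w$ on $V$, then $r_u$ has error at most $2\sum_{S\not\subseteq V}c_S\le2e(V)$. The majority of $N$ such rules, drawn independently and uniformly, has expected error at most $e(V)+\sqrt{\rho(V)}+2\sqrt{\rho(V)+1/N}$.*

We can now state the main result.

**Theorem 1.** *Consider a tame task and an integer $T\ge1$. Run Algorithm 1 with $\gamma=1/(200L^2T^4)$, so that it uses $\mathrm{poly}(T,L,\delta,B)$ examples. For every hidden word $w$, claims (i) and (ii) hold together with probability at least $1-1/T$, and claim (iii) holds in expectation over training and sampling.*

1. *(i) Every $T$-identifiable position is hardened, and every hardened position holds the correct predicate.*
2. *(ii) Every rule $r_u$ with $a(u)>0$ has error at most $2\,\mathrm{opt}_T+1/T$.*
3. *(iii) The majority of $100T^2$ rules drawn independently from $a$ has error at most $\mathrm{opt}_T+1/T$.*

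The polynomial is the same for all tasks, and each example costs one forward and backward pass through (1). If all positions are $T$-identifiable, then the output with $\beta=1/2$ is a DRUM model for which the hidden rule is faithful on all datasets. In general, (iii) says that training with DRUM and predicting with SMDRUM gives a Datalog-faithful model that is essentially as accurate as any SQ-trained black box.

## 5 Beyond Typed Chain Rules

### 5.1 Other Templates and Unknown Types

A *template* is any Boolean function $F$ of the context and of $L$ relations of any arities. For instance, $F$ may be given by a program with $L$ placeholder predicates, possibly with recursion and negation. A word $u$ instantiates the template as $F_u$, and tasks are as in Definition 1.

For a general template, we use the *sampled gradient*. For each example, it draws $u\sim a$ and takes $yF_{u[j\mapsto k]}$ as coordinate $(j,k)$. This is the usual way to estimate derivatives of a multilinear extension (Călinescu et al., 2011).

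**Theorem 2.** *Claims (i)–(iii) of Theorem 1 hold, with instantiations $F_u$ in place of rules, in both of the following cases.*

*(a) The template and the task are arbitrary, and Algorithm 1 uses the sampled gradient with $B=1$.*

*(b) The task satisfies (A), and $F=\mathbf 1[K\ge C]$ for an integer $C\ge1$. Here $K$ is the total number of matches of finitely many conjunctive bodies, each mentioning each placeholder at most once. Algorithm 1 uses the gradient of $\sum_ua(u)K_u$.*

The score in (b) is obtained by replacing each placeholder with the weighted average of its candidates. This case covers branching bodies and higher arities, as well as the multipath conjunctions of Wang et al. (2024).

Types can be dispensed with at a cost that depends only on $L$.

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, suppose that all $\mu_j$ coincide. Let the hidden assignment be any injection of the $L$ positions into the $L\delta$ predicates, and define $\mathrm{opt}_T$ using a uniformly random injection. Then a majority with expected error at most $\mathrm{opt}_T+1/T$ can be found by $\lceil L^L\ln(10T)\rceil$ runs of Algorithm 1 and validation on $\mathrm{poly}(T,L)$ examples.*

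### 5.2 Learning a Program from a Fixed Dataset

For one natural distribution, we can drop types, fresh datasets and the restriction to one rule, all at polynomial cost. Let $f_1,\dots,f_\delta:[n]\to[n]$ be independent uniformly random functions, and let $\mathcal D$ consist of the facts $R_k(s,f_k(s))$. Every position may now use every predicate, so $r_u$ has body $R_{u_1}(x,z_1)\wedge\dots\wedge R_{u_L}(z_{L-1},y)$. Predicates may repeat within and across rules.

For a set $Y$ of $H$-facts, let $J_Y(a)$ be the sum of their scores on $\mathcal D$. Algorithm 2 maximises $J_Y$ over one layer at a time, starting from the last. It adds sub-models by sequential covering (Quinlan, 1990).

---

**Algorithm 2:** Layer-Wise Training on a Fixed Dataset.

**Input:** The dataset $\mathcal D$ and a set $Y$ of $H$-facts.

1. **while** $Y\neq\emptyset$:
2. &emsp; Set every $a_j$ to the uniform vector.
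3. &emsp; **for** $j=L,\dots,1$: make $a_j$ one-hot at a $k$ maximising $\partial J_Y/\partial a_j(k)$.
4. &emsp; Add $a$ as a sub-model, and remove from $Y$ the facts to which it gives a positive score.
5. **return** the DRUM model with these sub-models and $\beta=1/2$.

---

**Theorem 3.** *Let $\mathcal R$ be any set of $N$ rules $r_w$ with $w\in[\delta]^L$, chosen independently of the random dataset $\mathcal D$ above. With probability $1-O(N^4L^8\delta/\sqrt n)$, Algorithm 2 on $\mathcal D$ and $T_{\mathcal R}(\mathcal D)$ stops after $NL$ gradient evaluations, and its sub-models encode exactly the rules of $\mathcal R$. The program $\mathcal R$ is then faithful for the returned model.*

The reason is that two walks which apply the same function may merge. Each correct letter at the end of a word gives its walk one more chance to merge with that of a hidden rule. For a single word this effect is lost in noise, but DRUM averages it over exponentially many prefixes.

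## 6 Case Studies

When facts are conditionally independent, the comparison with SQ learners becomes an absolute guarantee. The argument is the one that makes monotone juntas easy to learn (see Mossel et al., 2004).

**Corollary 2.** *Consider a task in which all facts are independent given $Z$, and each relation has expected size at most $M\ge1$. Let $0<\varepsilon\le1$ and $\gamma\le\varepsilon^2/(16L^3M)$. With probability at least $1-\gamma$, every rule with positive weight in the output of Algorithm 1 has error at most $\varepsilon$.*

For example, take sorts $U_0,\dots,U_L$ of $n$ constants each, with pool $j$ linking $U_{j-1}$ to $U_j$ and a uniform query in $U_0\times U_L$. If each well-typed fact has probability $1/n$ and $L\le\sqrt n$, then $B=3$ is valid and training takes polynomial time.

Dependent facts can make learning hard. With the same sorts and queries, let each pool consist either of uniformly random functions or of uniformly random bijections. Let $b$ be the largest number of consecutive bijective pools among positions $2,\dots,L$.

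**Corollary 3.** *In this task, let $n\ge\max(2,L)$. If $\gamma<1/(16Ln^2\delta^b)$, then Algorithm 1 recovers $w$ with probability at least $1-\gamma$. Conversely, an SQ learner that recovers $w$ with probability at least $3/4$ under every oracle needs $T^3\ge\delta^{b+1}/4$.*

Up to factors polynomial in $n$ and $L$, the cost is therefore $\delta^{\Theta(b+1)}$. The exponent is set by the longest stretch of one-to-one relations, however long the rule is. If all pools are bijective, the constant classifier has error $1/n$ and every wrong rule has error $2(1-1/n)/n$. This accounts for the factor two in Theorem 1(ii).

## 7 Limitations and Future Work

Labels must come from an instantiation of the template, and the candidates in a pool must be conditionally i.i.d. Real KGs satisfy neither assumption exactly. Theorem 3 is limited to random functions and to inverse-free rules of a common length. We analyse the linear objective with directly trained weights, whereas implementations use a log-likelihood loss, a recurrent controller and Adam. Our polynomials are large, and we report no experiments. Finally, the SQ model excludes some algorithms, including Gaussian elimination and high-precision gradient descent with small batches (Abbe et al., 2021). The main open questions are whether the factor $L^L$ in Corollary 1 can be removed for chain rules, and what remains true when candidates have different distributions.

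## Reproducibility Statement

All results are theoretical. Appendix A contains their proofs.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** In the first case, the two factors coincide. Otherwise, some relation $X_{j,k}$ is an argument of exactly one factor. Given $Z$ and all other relations, that factor has mean zero and the other is constant. ∎

In particular,

$$\mathbb E[F_uF_{u'}]=\sum_{S:\ u,u'\text{ agree on }S}c_S. \tag{3}$$

**Proof of Lemma 2.** By (1), $\partial J/\partial a_j(k)$ is the average of $\mathbb E[F_wK_u]$ when $u_j=k$ and the other letters $u_i$ are drawn independently from $a_i$.

Fix $u$ with $u_j=w_j$, and let $u'$ differ from $u$ exactly at $j$. Let $\mathcal G$ consist of $Z$ and all relations outside pool $j$. Given $\mathcal G$, both $F_w$ and $K_u$ are functions of $X_{j,w_j}$. Moreover, $K_{u'}$ is the same function as $K_u$, evaluated on an independent copy of that relation. Hence

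$$\mathbb E[F_wK_{u'}]=\mathbb E\big[\mathbb E[F_w\mid\mathcal G]\,\mathbb E[K_u\mid\mathcal G]\big].$$

This does not depend on $u'_j$, which proves the first claim. It also gives

$$\mathbb E[F_wK_u]-\mathbb E[F_wK_{u'}]=\mathbb E\,\mathrm{Cov}(F_w,K_u\mid\mathcal G).$$

We claim that $\mathrm{Cov}(F_w,K_u-F_u\mid\mathcal G)\ge0$. Under (U), we have $K_u-F_u=0$. Under (A), both $F_w$ and $K_u-F_u=\max(K_u-1,0)$ are nondecreasing in $X_{j,w_j}$, so association applies.

The difference above is therefore at least $\mathbb E\,\mathrm{Cov}(F_w,F_u\mid\mathcal G)$. By the same conditioning argument, this equals $\mathbb E[F_wF_u]-\mathbb E[F_wF_{u'}]$. By (3), it is the sum of $c_S$ over the sets $S\ni j$ on which $u$ and $w$ agree. Averaging over the letters $u_i$ with $i\ne j$ gives $I_j(p)$. ∎

**Proof of Lemma 3.** Write $\rho=\rho(V)$. Fix the letters of $w$ on $V$, and let $W$ be the set of their completions. The function $q$ is the same for all $w\in W$. Put $g_w=F_w-q$ and $\Gamma_{w,w'}=\mathbb E[g_wg_{w'}]$.

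By Lemma 1, $\Gamma_{w,w'}$ is the sum of $c_S$ over the sets $S\not\subseteq V$ on which $w$ and $w'$ agree. So $\Gamma$ is symmetric and nonnegative, and each row sums to $|W|\rho$. Its spectral norm is therefore $|W|\rho$.

Let $\psi(\xi)\in[-1,1]$ and $\alpha_w=\mathbb E[\psi g_w]$. By Cauchy–Schwarz,

$$\|\alpha\|^2=\mathbb E\Big[\psi\sum_{w\in W}\alpha_wg_w\Big]\le\sqrt{\alpha^\intercal\Gamma\alpha}\le\sqrt{|W|\rho}\,\|\alpha\|.$$

Consequently,

$$\frac1{|W|}\sum_{w\in W}\big(\mathbb E[\psi g_w]\big)^2\le\rho. \tag{4}$$

For a classifier $h$, put $\mathrm{err}_q(h)=\mathbb E[h(1-q)+(1-h)q]$, which is at least $e(V)$. Its error for the hidden word $w$ is $\mathrm{err}_w(h)=\mathrm{err}_q(h)+\mathbb E[(1-2h)g_w]$. So (4) implies

$$\frac1{|W|}\sum_{w\in W}|\mathrm{err}_w(h)-\mathrm{err}_q(h)|\le\sqrt\rho. \tag{5}$$

Define the *default answer* to a query $\phi$ as $\mathbb E[(1-q)\phi(\xi,0)+q\,\phi(\xi,1)]$. The true value exceeds it by $\mathbb E[\psi g_w]$, where $\psi=\phi(\cdot,1)-\phi(\cdot,0)$. Our oracle gives the default answer whenever it is within $1/T$ of the true value, and the true value otherwise.

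Fix the learner's randomness, and consider the run in which it receives only default answers. The queries and output of this run are the same for all $w\in W$. By (4) and Markov's inequality, each default answer is invalid for at most a fraction $T^2\rho$ of $W$. Hence the actual run equals the default run for all but a fraction $T^3\rho$ of $W$.

By (5), the default classifier has average error at least $e(V)-\sqrt\rho$. A default guess for $w_j$ with $j\notin V$ is right for at most a fraction $1/\delta$ of $W$. Averaging over the letters on $V$ and the learner's randomness proves both claims. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.** Let $R=2L/\gamma$ and $\nu=\gamma/R=\gamma^2/(2L)$.

**(Sampling error)** Each coordinate of $y\nabla\sigma_a$ is $y$ times a convex combination of counts $K_u$, so its second moment is at most $B$. In each round, conditionally on the past, $\mathbb E\|\hat g_j-\nabla_{a_j}J\|_2^2\le\delta B/m$. By Markov's inequality, the probability that this norm exceeds $\nu$ in some round and layer is at most

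$$\frac{RL\delta B}{m\nu^2}=\frac{8L^4\delta B}{m\gamma^5}\le\gamma.$$

Assume from now on that this does not happen.

**(One step)** Write $p_j=a_j(w_j)$, and let $\bar a_j=\Pi(a_j+\nabla_{a_j}J)$ be the exact update. Projection is nonexpansive, so $a'_j$ and $\bar a_j$ differ by at most $\nu$ in every coordinate.

The projection of a vector onto the simplex subtracts a common value from all coordinates and truncates at zero. It is thus unaffected by adding a constant vector. By Lemma 2, there is $\theta\in[0,\Delta_j]$ such that coordinate $w_j$ of $\bar a_j$ gains $G_j=\Delta_j-\theta$, and each other coordinate $k$ loses $\min(a_j(k),\theta)$. These losses sum to $G_j$, so no coordinate moves by more than $G_j$. If some other coordinate remains positive, then it lost $\theta$, so $G_j\ge\theta$ and $G_j\ge\Delta_j/2$. Otherwise $G_j=1-p_j$. Thus

$$G_j\ge\min(1-p_j,\ \Delta_j/2)\ge0. \tag{6}$$

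**(Termination)** If the test in line 5 fails, then some $G_j$ exceeds $\gamma-\nu$. The sum $\sum_ip_i$ then grows by more than $\gamma-(L+1)\nu\ge\gamma/2$. This sum lies in $[0,L]$, so the test fails fewer than $R$ times. Hence the loop ends by passing the test.

**(Correctness)** Exact updates never decrease a correct weight or increase a wrong one, and the accumulated sampling error is at most $R\nu=\gamma$. At the end, every $p_j$ is therefore at least $1/\delta-\gamma$. Every wrong weight is at most $1/\delta+\gamma<1-2\gamma$. So all hardened positions are correct, and $p_i\ge p_i^V-2\gamma$ for all $i$.

Let $j\notin V$, so that $1-p_j>2\gamma$. In the last round, $G_j\le\gamma+\nu\le2\gamma$. By (6) and Lemma 2, $I_j(p)\le\Delta_j\le4\gamma$. Monotonicity and the Lipschitz property of $I_j$ give

$$I_j(p^V)\le4\gamma+2\gamma(L-1)\le4L\gamma.$$

The bound on $\rho(V)$ follows from (2) and $\delta\ge2$. ∎

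**Proof of Lemma 5.** We keep the notation of the proof of Lemma 3. For $u\in W$, equation (3) gives

$$\Pr[F_u\ne F_w]=\mathbb E(F_u-F_w)^2\le2\sum_{S\not\subseteq V}c_S=2(\mathbb EF_w-\mathbb Eq^2)=2\,\mathbb E[q(1-q)]\le2e(V).$$

Now draw $u^1,\dots,u^N$ uniformly and independently from $W$. Let $\bar F=\frac1N\sum_iF_{u^i}$ and $h=\mathbf 1[\bar F>1/2]$. The entries of $\Gamma$ are at most one and average to $\rho$. So $\mathbb E(\bar F-q)^2\le\rho+1/N$, where the expectation includes the draws.

Pointwise, $h(1-q)+(1-h)q$ exceeds $\min(q,1-q)$ only if $1/2$ lies between $\bar F$ and $q$. In that case the excess is $|2q-1|\le2|\bar F-q|$. The expectation of $\mathrm{err}_q(h)$ is thus at most $e(V)+2\sqrt{\rho+1/N}$.

Permuting the candidates within the pools outside $V$ preserves both the task and the law of the draws. Hence the expectation of $\mathrm{err}_w(h)$ is the same for every $w\in W$, and equals its average over $W$. Applying (5) for each fixed outcome of the draws completes the proof. ∎

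**Proof of Theorem 1.** Consider the event of Lemma 4, which fails with probability at most $\gamma\le0.005/T$. On this event, $\rho(V)\le1/(100T^4)$. Lemma 3 holds for every set of positions, so it applies to the set returned. It gives

$$e(V)\le\mathrm{opt}_T+0.11/T,$$

and it shows that no position outside $V$ is $T$-identifiable. This proves (i), and (ii) follows from Lemma 5.

The draws in (iii) are made after training. On the same event, Lemma 5 with $N=100T^2$ bounds the expected error of the majority by $e(V)+0.39/T$. Adding the failure probability gives at most $\mathrm{opt}_T+0.51/T$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 2.** Lemmas 1, 3 and 5 use only that $F$ is Boolean. Lemma 2 uses only that either $K=F$, or (A) holds and both $F$ and $K-F$ are nondecreasing. Lemma 4 uses Lemma 2 and an unbiased gradient estimate whose coordinates have second moment at most $B$.

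In case (a), take $K=F$. The sampled gradient is unbiased for the gradient of $\mathbb E[y\sum_ua(u)F_u]$, and its coordinates lie in $[0,1]$. In case (b), the count $K$ is nondecreasing in each relation. Both $\mathbf 1[K\ge C]$ and $K-\mathbf 1[K\ge C]$ are nondecreasing functions of the integer $K$. The proof of Theorem 1 therefore applies in both cases. ∎

**Proof of Corollary 1.** A uniform injection can be generated by choosing a uniform ordered partition into $L$ pools of size $\delta$, and then a uniform predicate from each pool. The numbers $e(V)$ and $\rho(V)$ do not depend on the partition. Applying Lemma 3 conditionally on the partition shows that its error bound also holds for the untyped problem.

For a fixed injection, a random partition puts the $j$-th hidden predicate in pool $j$ for every $j$ with probability at least $L^{-L}$. Run Algorithm 1 on $\lceil L^L\ln(10T)\rceil$ independent partitions, and form a majority from each output. Some partition is compatible in this sense, except with probability $0.1/T$. By the proof of Theorem 1, the first compatible run has expected error at most $\mathrm{opt}_T+0.51/T$.

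By Hoeffding's inequality, $\mathrm{poly}(T,L)$ examples estimate the errors of all these majorities to within $0.1/T$, except with probability $0.1/T$. Choosing the best estimate gives expected error at most $\mathrm{opt}_T+0.91/T$. ∎

For Theorem 3, write $f_u=f_{u_L}\circ\dots\circ f_{u_1}$ and $A(u,w)=|\{s:f_u(s)=f_w(s)\}|$. Let $\ell(u,w)$ be the length of the longest common suffix of $u$ and $w$.

Fix $w$. The *trace* of $(s,u)$ is the subgraph of $\mathcal D$ traversed by the walks from $s$ labelled $u$ and $w$. Let $\Lambda_w(u,u')$ count the pairs $(s,s')$ such that $f_u(s)=f_w(s)$, $f_{u'}(s')=f_w(s')$, and the traces of $(s,u)$ and $(s',u')$ share a vertex. Call $u'$ *related* to $u$ if it arises from $w$ by replacing a contiguous subword with an equally long contiguous subword of $u$ or $w$. At most $2L^3$ words are related to $u$, and $w$ is one of them.

**Lemma 6.** *For $u,u'\ne w$, the following hold.*

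*(a) $\mathbb EA(u,w)=1+\ell(u,w)+O(L^4/n)$.*

*(b) $\mathrm{Cov}(A(u,w),A(u',w))\le\mathbb E\Lambda_w(u,u')$.*

*(c) $\mathbb E\Lambda_w(u,u')=O(L^4)$. If $u'$ is not related to $u$, then $\mathbb E\Lambda_w(u,u')=O(L^6/n)$.*

*Proof.* We reveal function values as the walks need them, following Broder & Shamir (1987). A *collision* is a newly revealed value equal to a vertex already seen, where starting vertices count as seen. For at most four walks and a constant $c$, the probability of at least $c$ collisions is $O((L^2/n)^c)$. Suppose that the revealed graph is connected. Then its *cycle rank* (edges minus vertices plus one) equals the number of collisions if there is one starting vertex, and is one less if there are two.

**(Traces with one cycle)** Suppose that $f_u(s)=f_w(s)$. The two walks are distinct, have the same endpoints and never traverse an edge backwards. Distinct non-backtracking walks in a graph are not homotopic. Following one walk and returning along the other therefore gives a non-contractible closed walk, so the trace has cycle rank at least one.

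If the rank is one, this closed walk winds a nonzero number of times around the unique cycle. It has $L$ forward and $L$ backward steps, so the cycle has equally many forward and backward edges. The trace thus admits a height function that increases by one along every edge. Both walks are then paths, and they can meet only at equal times. As there is just one cycle, they coincide up to some time, separate, meet again and coincide afterwards. In particular, $u$ and $w$ agree outside the stretch on which the walks are apart.

**(a)** Fix $s$ and reveal both walks in parallel, taking the step of $w$ first at each time. Two or more collisions have probability $O(L^4/n^2)$. Suppose that there is at most one. By the preceding paragraph, $f_u(s)=f_w(s)$ holds exactly when, at some time $i$ with $L-\ell(u,w)\le i\le L$, the step of $u$ collides with the vertex just reached by $w$.

At each of these $1+\ell(u,w)$ times, the step of $u$ reveals a new value if there was no earlier collision, because the words differ at or before position $i$. So the probability that this collision occurs and is the only one is $(1-O(L^2/n))/n$. Summing over $i$ and $s$ proves (a).

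**(b)** The event $f_u(s)=f_w(s)$ is a disjoint union of events, each specifying a trace. Vertex-disjoint traces constrain different function values and so occur independently. Hence the probability that both equalities hold with disjoint traces is at most the product of their probabilities. Summing over $s,s'$ proves (b).

**(c)** For $c\in\{1,2\}$, the expected number of pairs $(s,s')$ whose traces have a connected union of cycle rank at least $c$ is

$$n^2\,O\big((L^2/n)^{c+1}\big)+n\,O\big((L^2/n)^c\big)=O(L^{2c+2}n^{1-c}).$$

Every pair counted by $\Lambda_w$ has rank at least one, which gives the first bound. If the rank is exactly one, both traces contain the same cycle. This cycle splits uniquely into two directed paths, labelled by subwords of $u$ and $w$. The walk of $u'$ follows one of them, and $u'$ agrees with $w$ elsewhere. So $u'$ is related to $u$. For unrelated words, the rank must therefore be at least two. ∎

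**Proof of Theorem 3.** We may assume that $n$ exceeds a large constant multiple of $NL^4$, since otherwise the probability bound is trivial. Let $W$ be the set of words of $\mathcal R$. Define $A^\circ(u,w)=A(u,w)$ for $u\ne w$, and $A^\circ(w,w)=L+1$. Then $A^\circ\le A$, and Lemma 6(a) holds for $A^\circ$ and all $u$.

Call a word $v$ *relevant* if $v=kv'$, where $k\in[\delta]$ and $v'$ is a proper, possibly empty, suffix of a word in $W$. There are at most $NL\delta$ relevant words. Let $\mathrm{avg}_v$ denote the average over the words $u\in[\delta]^L$ ending in $v$. Each has weight $\alpha_v=\delta^{|v|-L}$ in this average. Define

$$Q(v)=\sum_{w\ne w'\in W}\mathrm{avg}_v\,|\{s:f_u(s)=f_w(s)=f_{w'}(s)\}|,$$

where the sum is over ordered pairs.

**(Good events)** We claim that the following hold with probability $1-O(N^4L^8\delta/\sqrt n)$.

- **(E1)** $\sum_{w\ne w'\in W}A(w,w')\le n/2$.
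- **(E2)** For each relevant $v$ with $\alpha_v\le n^{-1/2}$, we have $Q(v)\le1/4$, and $|\mathrm{avg}_v(A^\circ(u,w)-1-\ell(u,w))|\le1/(4N)$ for all $w\in W$.
- **(E3)** For each relevant $v$, we have $\sum_{w\in W}\mathrm{avg}_vA^\circ(u,w)<\sqrt n/2$.

By Lemma 6(a), $\mathbb EA^\circ(u,w)=O(L)$. Markov's inequality bounds the failure probabilities of (E1) and (E3) by $O(N^2L/n)$ and $O(N^2L^2\delta/\sqrt n)$.

For (E2), the words related to any given word have total weight at most $2L^3\alpha_v$. By Lemma 6(b) and (c),

$$\mathrm{Var}\big(\mathrm{avg}_vA^\circ(u,w)\big)=O(L^7\alpha_v+L^6/n)=O(L^7/\sqrt n).$$

The bias $O(L^4/n)$ is at most $1/(8N)$. Chebyshev's inequality and a union bound over $v$ and $w$ give failure probability $O(N^4L^8\delta/\sqrt n)$.

The count inside $Q(v)$ is always at most $A(w',w)$, and it is at most $\Lambda_w(w',u)$ when $u\ne w$. We use the first bound when $u$ is related to $w'$, and the second otherwise. This gives $\mathbb EQ(v)=O(N^2L^6/\sqrt n)$. Markov's inequality and a union bound over $v$ finish the claim.

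**(Induction)** Assume (E1)–(E3). Suppose that the sub-models built so far encode the words in $W\setminus W'$, for some nonempty $W'\subseteq W$. Every fact in $Y$ is then derived by a rule of $W'$. Moreover, $Y$ contains each fact that is derived by a rule of $W'$ and by no other rule of $W$. By (E1), every rule of $W'$ has at least $n/2$ such facts, so the loop continues.

Suppose further that the layers after $j$ encode a suffix $v'$ of a word in $W'$, and that the other layers are uniform. For $v=kv'$, the derivative with respect to $a_j(k)$ is

$$G(v)=\mathrm{avg}_v\,|\{s:H(s,f_u(s))\in Y\}|.$$

The description of $Y$ gives

$$\sum_{w\in W'}\mathrm{avg}_vA(u,w)-Q(v)\ \le\ G(v)\ \le\ \sum_{w\in W'}\mathrm{avg}_vA(u,w). \tag{7}$$

Call $k$ *good* if $kv'$ is a suffix of a word in $W'$. A good letter exists. We show that $G(kv')>G(k'v')$ whenever $k$ is good and $k'$ is not. No word ending in $k'v'$ belongs to $W'$, so $A$ can be replaced by $A^\circ$ in the upper bound for $G(k'v')$. Both words have the same weight $\alpha=\delta^{1-j}$.

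*Case 1: $\alpha>n^{-1/2}$.* A word of $W'$ ending in $kv'$ contributes at least $\alpha n/2>\sqrt n/2$ to $G(kv')$. By (7) and (E3), $G(k'v')<\sqrt n/2$.

*Case 2: $\alpha\le n^{-1/2}$.* If $w\in W'$ does not end in $v'$, then $\ell(u,w)$ is the same for all $u$ ending in $v'$. If $w$ ends in $v'$, then $\ell(u,w)=|v'|$ for $u$ ending in $k'v'$, and $\ell(u,w)\ge|v'|$ for $u$ ending in $kv'$. For at least one $w\in W'$, the latter bound improves to $|v'|+1$. So $\sum_{w\in W'}\mathrm{avg}_v(1+\ell(u,w))$ is larger by at least one for $v=kv'$ than for $v=k'v'$. By (7), (E2) and $A\ge A^\circ$,

$$G(kv')-G(k'v')\ge1-\tfrac14-\tfrac14-\tfrac14>0.$$

Line 3 thus always selects a good letter, and each pass of the outer loop produces a word of $W'$. After $N$ passes, all words have been found and $Y$ is empty. The resulting model has score $\sum_{w\in W}K_w$ on every dataset. This exceeds $1/2$ exactly when some rule of $\mathcal R$ fires. ∎

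### A.4 Proofs for Section 6

**Proof of Corollary 2.** Fix a position $j$ and condition on $Z$. For each possible tuple $x$ of the relation at position $j$, let $v_x$ be the variance of its indicator. Let $d_x$ be the probability that toggling $x$ changes $F$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in the single variables. It gives

$$\sum_{S\ni j}c_S\le\mathbb E\sum_xv_xd_x.$$

Since $F$ is nondecreasing, its covariance with the indicator of $x$ is $v_xd_x$. Bessel's inequality then gives $c_{\{j\}}\ge\mathbb E\sum_xv_xd_x^2$. As $\mathbb E\sum_xv_x\le M$, Cauchy–Schwarz yields $\sum_{S\ni j}c_S\le\sqrt{Mc_{\{j\}}}$.

On the event of Lemma 4, $c_{\{j\}}\le I_j(p^V)\le4L\gamma$ for each $j\notin V$. By Lemma 5, the error is at most $2L\sqrt{4LM\gamma}\le\varepsilon$. ∎

For the example following the corollary, fix one of the $n^{L-1}$ potential paths, each of which has probability $n^{-L}$. A second path that differs from it at $r$ inner vertices, forming $i$ maximal runs, needs $r+i$ further facts. There are $\binom L{2i}$ patterns with $i$ runs, and at most $n^r$ paths for each. Hence, for $L\le\sqrt n$,

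$$\mathbb EK_u^2\le\frac1n\sum_i\binom L{2i}n^{-i}\le\frac{(1+n^{-1/2})^L}{n}\le3.$$

**Proof of Corollary 3.** The task satisfies (U). Put $\lambda=1-1/n$, and let $m_j$ be the number of function pools after position $j$.

Suppose that $u$ and $w$ last differ at $j$. After step $j$, their walks coincide with probability $1/n$. If they do not, each later function merges them with probability $1/n$, and no bijection does. Since $t$ is uniform,

$$\mathbb E[F_uF_w]=(1-\lambda^{1+m_j})/n,\qquad\text{while}\qquad\mathbb EF_w^2=1/n.$$

These values depend only on the longest suffix on which the words agree. By (3) and Möbius inversion, a nonempty $S$ has $c_S=0$ unless $S=S_j=\{j,\dots,L\}$ for some $j$. Subtracting consecutive values gives $c_{S_1}=\lambda^{1+m_1}/n$. For $j\ge2$, it gives $c_{S_j}=\lambda^{1+m_j}/n^2$ if pool $j$ consists of functions, and $c_{S_j}=0$ otherwise. Since $n\ge\max(2,L)$, we have $\lambda^L\ge1/4$. Every nonzero $c_{S_j}$ is therefore at least $1/(4n^2)$.

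For the upper bound, let $V\ne[L]$ and let $j$ be the largest position outside $V$. There is $i$ with $j-b\le i\le j$ and $c_{S_i}>0$. Then

$$I_j(p^V)\ge\delta^{-b}/(4n^2)>4L\gamma.$$

So on the event of Lemma 4, we must have $V=[L]$.

For the lower bound, let $V$ be the set of positions after a longest run of bijective pools among $2,\dots,L$, taking $V=\emptyset$ if $b=0$. Every $S\not\subseteq V$ with $c_S>0$ has at least $b+1$ positions outside $V$, so $\rho(V)\le\delta^{-b-1}$. Since $1\notin V$, Lemma 3 gives $3/4\le1/\delta+T^3\delta^{-b-1}$. As $\delta\ge2$, we obtain $T^3\ge\delta^{b+1}/4$. ∎
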